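# Inferring Attacks from Partial Information Is ∃ℝ-Complete for the h-Categoriser and Card-Based Semantics and NP-Complete for the Max-Based Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted gradual semantics turns initial weights and attacks into acceptability degrees. Attack inference asks whether some attack relation produces prescribed degrees. Oren and Yun proved that, when every weight and degree is given, this problem is NP-complete for the weighted h-categoriser and card-based semantics, and polynomial for the weighted max-based semantics. We determine its complexity when some weights and degrees may be missing, with missing weights ranging over the real interval $[0,1]$. For the h-categoriser and card-based semantics it is complete for the existential theory of the reals, and so lies outside NP unless $\mathrm{NP}=\exists\mathbb R$. For the max-based semantics it is NP-complete, as Oren and Yun conjectured, even if all weights are given. The max-based problem is also NP-complete when the input consists of all weights and a ranking of the arguments. Finally, we show that the two original NP-completeness results hold even when every weight is 1. All our lower bounds hold with numerators and denominators written in unary.

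## 1 Introduction

Abstract argumentation evaluates arguments through the attacks between them [1]. In the weighted gradual approach, each argument starts with an initial weight, which is lowered to an acceptability degree according to the number and strength of its attackers. Three standard ways of doing this are the weighted h-categoriser (HC), max-based (MB) and card-based (CB) semantics [2].

Several works run this process backwards. Some recover weights from known attacks [3, 4]. Oren and Yun [5] instead recover the attacks. Their main result concerns the *complete* problem, in which all weights and degrees are known. It is NP-complete for HC and CB, by reductions from subset sum, and polynomial for MB.

An observer will often know only some of these numbers. For this more general *partial* problem, Oren and Yun state that NP-completeness carries over for HC and CB, and they conjecture NP-completeness for MB [5, Section 5]. They also expect each semantics to keep a similar complexity when the degrees are replaced by a ranking.

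We classify the partial problem for all three semantics, and strengthen the lower bounds for the complete problem.

| Input | MB | HC and CB |
|---|---|---|
| All weights and degrees | Polynomial [5] | NP-complete [5]; **even with all weights 1 and unary input** (Prop. 2) |
| Some weights and degrees | **NP-complete** (Prop. 1) | **$\exists\mathbb R$-complete** (Prop. 3) |
| All weights and a ranking | **NP-complete** (Prop. 1) | Not treated here |

Our main result is Proposition 3. It shows that, with real weights allowed as in [5], the partial problem for HC or CB is NP-complete only if $\mathrm{NP}=\exists\mathbb R$. The difficulty in proving it is that an instance cannot prescribe or forbid any attack. The numbers alone must force the wiring of a polynomial system, while leaving its variables free to move. Proposition 1 proves the conjecture for MB. It also shows that rankings are harder than degrees for MB, unless $\mathrm P=\mathrm{NP}$.

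Section 2 recalls the semantics and the results we use. Section 3 defines the decision problems and proves the classification. Section 4 deals with finding the attacks, and Section 5 discusses related work and open questions.

## 2 Background

**Definition 1.** A *weighted argumentation framework* $\langle\mathcal A,\mathcal D,w\rangle$ consists of a finite set of arguments $\mathcal A$, attacks $\mathcal D\subseteq\mathcal A\times\mathcal A$, and weights $w:\mathcal A\to[0,1]$. We write $\mathtt{Att}(a)$ for the set of attackers of $a$, and $k(a)$ for the number of them with positive weight.

**Definition 2.** Given $y:\mathcal A\to[0,1]$, the *load* on $a$ is

$$
\Lambda_y(a)=\begin{cases}
\sum_{b\in\mathtt{Att}(a)}y(b)&\text{for HC},\\[2pt]
\max_{b\in\mathtt{Att}(a)}y(b)&\text{for MB},\\[2pt]
k(a)+\frac1{k(a)}\sum_{b\in\mathtt{Att}(a),\,w(b)>0}y(b)&\text{for CB}.
\end{cases}
$$

The load is 0 if the sum or maximum is empty. The *acceptability degrees* $\sigma$ are the limit of the iteration $y_0=w$, $y_{i+1}(a)=w(a)/(1+\Lambda_{y_i}(a))$.

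The limit exists, and it is the unique solution in $[0,1]^{\mathcal A}$ of

$$\sigma(a)=\frac{w(a)}{1+\Lambda_\sigma(a)}\qquad(a\in\mathcal A);\tag{1}$$

see [2, 4]. To verify proposed degrees, it is therefore enough to check (1). We use two further consequences.

- With $n=|\mathcal A|$, we have $w(a)/(n+2)\le\sigma(a)\le w(a)$.
- Under CB, a positive load lies in $(k(a),k(a)+1]$. It therefore determines both $k(a)$ and the total degree of the attackers.

**Example 1.** An argument of weight 1 whose only attacker is itself has degree $(\sqrt5-1)/2$ under HC and MB, and $\sqrt2-1$ under CB. So degrees that are absent from the input need not be rational, even when the weights are.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential first-order sentences over the ordered field of reals. It satisfies $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$; see [6]. We call an input *unary* if each of its rational numbers is given by a numerator and a denominator in unary. Besides 3-SAT, we reduce from two problems.

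**Rational subset sum** (Wojtczak [7, Corollary 2]). Given non-negative rationals $m_1,\dots,m_\nu,T$, it is NP-complete to decide whether some subfamily of the $m_i$ sums to $T$, even for unary input.

**ETR-INV** (Abrahamsen, Adamaszek and Miltzow [8, Theorem 7]). Given equations of the forms $x=1$, $x+y=z$ and $xy=1$, it is $\exists\mathbb R$-complete to decide whether they have a solution with all variables in $[1/2,2]$.

## 3 Inferring Attacks

Fix $x\in\{HC,MB,CB\}$. All input numbers are rational. The first two problems below are those of [5], and the third formalises a question raised there.

**Problem 1** ($\mathcal{DEC}^x_c$). Given $\mathcal A$ and functions $w,S:\mathcal A\to[0,1]$, is there an attack relation for which $\sigma=S$?

**Problem 2** ($\mathcal{DEC}^x_p$). Given $\mathcal A$ and partial functions $w,S$ from $\mathcal A$ to $[0,1]$, are there an attack relation and real values in $[0,1]$ for the missing weights such that $\sigma$ agrees with $S$ wherever $S$ is defined?

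**Problem 3** ($\mathcal{DEC}^x_r$). Given $\mathcal A$, a function $w:\mathcal A\to[0,1]$ and a total preorder $\succeq$ on $\mathcal A$, is there an attack relation such that $\sigma(a)\ge\sigma(b)$ exactly when $a\succeq b$?

Our upper bounds hold for binary input, and our lower bounds for unary input.

### 3.1 The Weighted Max-based Semantics

**Proposition 1.** *$\mathcal{DEC}^{MB}_p$ is NP-complete, even when all weights are given. $\mathcal{DEC}^{MB}_r$ is NP-complete, even for rankings without ties. Both results hold for unary input.*

*Proof.* We prove membership for each problem, and then give a common reduction.

**Membership for the partial problem.** We extend $S$ one value at a time. Call $a$ *pending* if $w(a)$ and $S(a)$ are defined and different, and no $b$ with $S(b)$ defined satisfies $S(a)=w(a)/(1+S(b))$. While there is a pending argument, take the first one, $a$, and do the following.

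1. Reject unless $S(a)>0$, the number $t=w(a)/S(a)-1$ lies in $(0,1]$, and $S$ is still undefined somewhere.
2. Guess an argument $b$ with $S(b)$ undefined, and set $S(b)=t$.

Accept when nothing is pending.

Suppose some solution agrees with the current $S$. In it, a strongest attacker of $a$ has degree $t$. Since $a$ is pending, $S$ is undefined on that attacker. So some guess preserves agreement with the solution, and some run accepts.

Conversely, suppose a run accepts. For each $a$ with $w(a)$ and $S(a)$ defined and different, let one $b$ with $S(a)=w(a)/(1+S(b))$ attack it. Leave all other arguments unattacked. Set a missing weight to $S(a)$ if that is defined, and to 0 otherwise. By (1), this is a solution.

There are at most $n$ rounds. In each, the denominator of $t$ is at most that of $S(a)$ times that of an input weight. Hence all numbers have polynomial length.

**Membership for the ranking problem.** By (1), no degree changes if we delete the attacks involving arguments of weight 0 and keep only one strongest attacker of each attacked argument. Guess a relation of this form.

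Following attackers from any argument leads to an unattacked argument or to a cycle. Along such a path, a composition of at most $n$ maps $y\mapsto w(a)/(1+y)$ is a fractional linear map with coefficients of polynomial length. On a cycle it gives an equation $c_2y^2+c_1y-c_0=0$ with $c_0,c_2>0$, which has exactly one positive root. Thus every degree can be computed in the form $r+r'\sqrt{r''}$, with rationals of polynomial length. Two such numbers are compared exactly by checking signs and squaring at most twice.

**Reduction.** Take a 3-SAT formula with variables $X_1,\dots,X_\nu$ and clauses $C_1,\dots,C_m$, each having three distinct literals. Put

$$K=\nu+2m,\qquad W=\frac1{100K},\qquad \delta=W^4,\qquad \lambda_k=W\Bigl(1-\frac{k}{2K}\Bigr)\quad(0\le k\le K).$$

Then $W\le1/300$, and consecutive $\lambda_k$ differ by $50W^2$. Define

$$v(X_i)=\lambda_i,\qquad v(\neg X_i)=\frac{\lambda_i}{1+W},\qquad t_j=\lambda_{\nu+j},\qquad s_j=\lambda_{\nu+m+j}.$$

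The arguments are arranged in levels.

| Level | Argument | Weight |
|---|---|---|
| $0$ | $\top$ | $W$ |
| $i$ | $x_i$ | $\lambda_i$ |
| $\nu+j$ | $y_{j,\ell}$, for $\ell\in C_j$ | $t_j(1+v(\ell))$ |
| $\nu+m+j$ | $d_j^+$ | $s_j(1+\delta)$ |
| $\nu+m+j$ | $d_j$ | $s_j(1+t_j)$ |
| $\nu+m+j$ | $d_j^-$ | $s_j(1-\delta)(1+W)$ |

For the partial problem, prescribe only $S(d_j)=s_j$ for each $j$. For the ranking problem, prefer smaller levels to larger ones. Within a level, order the $y_{j,\ell}$ by decreasing $v(\ell)$, and put $d_j^+\succ d_j\succ d_j^-$.

A weight at level $k$ lies in $[\lambda_k,(1+W)\lambda_k]$, and no weight exceeds $W$. Hence, whatever the attacks, every load is at most $W$, and every degree at level $k$ is within $W^2$ of $\lambda_k$. In particular, all degrees are at least $W/4$, and different levels are always ranked correctly.

*Suppose the formula has a satisfying assignment.* Let $\top$ attack every $d_j^-$, and every $x_i$ with $X_i$ false. In each clause $C_j$ choose a true literal $\ell$, with variable $X_i$. Add the attacks $x_i\to y_{j,\ell}\to d_j$, which give $\sigma(y_{j,\ell})=t_j$ and $\sigma(d_j)=s_j$. Finally, let $\top$ attack those $y_{j,\ell'}$ with $v(\ell')<v(\ell)$. These have degrees below $t_j$, while those with $v(\ell')>v(\ell)$ have degrees above $t_j$. In both groups the degree increases with $v(\ell')$. Also $\sigma(d_j^\pm)=s_j(1\pm\delta)$. So both instances are solved.

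*Suppose either instance has a solution.* We always have $\sigma(d_j^+)\le s_j(1+\delta)$ and $\sigma(d_j^-)\ge s_j(1-\delta)$. In both cases, therefore, $|\sigma(d_j)/s_j-1|<\delta$, and the load $\mu$ on $d_j$ satisfies $|\mu-t_j|\le4\delta$. This load is the degree of an argument, which must be at level $\nu+j$. Call it $y_{j,\ell}$. The load $\mu'$ on $y_{j,\ell}$ satisfies

$$|\mu'-v(\ell)|=\frac{(1+v(\ell))\,|t_j-\mu|}{\mu}\le32W^3<\frac{W^2}8 .$$

By the spacing of the levels, $\mu'=\sigma(x_i)$, where $X_i$ is the variable of $\ell$. Now $v(X_i)-v(\neg X_i)\ge W^2/4$. So the assignment that makes $X_i$ true exactly when $|\sigma(x_i)-v(X_i)|<W^2/8$ satisfies a literal of every clause. ∎

### 3.2 The Complete Problem for the H-Categoriser and Card-based Semantics

The reductions of [5] store a subset-sum instance in the weights, in binary. Neither the weights nor the binary encoding is needed.

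**Proposition 2.** *$\mathcal{DEC}^{HC}_c$ and $\mathcal{DEC}^{CB}_c$ are NP-complete even when every weight is 1 and the input is unary.*

*Proof.* As in [5], membership follows by guessing the attacks and checking (1).

Take a unary instance $m_1,\dots,m_\nu,T$ of rational subset sum, with $\nu\ge1$. Let $Z$ be the least integer exceeding $T+\sum m_i$. Put $a_i=Z+m_i$ and $a_{\nu+i}=Z$ for $i\le\nu$, and put $T'=\nu Z+T$. A subfamily of the $a_i$ with sum $T'$ must have exactly $\nu$ members, and one exists if and only if the original instance is positive.

Let $Q$ be the maximum of $\nu+2$ and the numerators and denominators of $T'$ and the $a_i$. Put $K=8Q^3$. Create the following arguments, all of weight 1.

- A *pool* with $3KQ$ arguments of prescribed degree $1/d$, for each $d\in\{1\}\cup\{3,4,\dots,6Q\}$.
- An *item* of prescribed degree $a_i/K$, for each $i\le2\nu$.
- An argument $t$ of prescribed degree $1/(1+T'/K)$ for HC, or $1/(1+\nu+T'/(\nu K))$ for CB.

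In any solution, the attackers of $t$ have total degree $T'/K<1/(6Q)$. Only items have degrees this small, so the subset-sum instance is positive.

Conversely, a solution of the subset-sum instance provides attackers satisfying (1) for $t$. It remains to satisfy (1) for the pool and the items.

Leave the pool arguments of degree 1 unattacked. For $d\ge3$, attack each pool argument of degree $1/d$ by $d-1$ of them under HC, or by $d-2$ of them under CB.

An item with $a_i=p/q$ needs the load $L=Kq/p-1$. This is a multiple of $1/p$ in $[8Q^2-1,KQ)$. Under HC, use $3pL\le3KQ$ attackers of degree $1/(3p)$.

Under CB, write $L=k+j/p$ with integers $k$ and $1\le j\le p$. Then $6p^2\le k\le KQ$. Divide with remainder to get

$$(6j-1)k=(6p-1)k_1+k_2,\qquad0\le k_2<6p-1,$$

and put $k_3=k-k_1-k_2$. If $j=p$, then $k_3=0$. If $j<p$, then $k-k_1\ge k/p\ge6p$, so $k_3>0$. Use $k_1$, $k_2$ and $k_3$ attackers of degrees $1$, $1/(3p)$ and $1/(6p)$, respectively. These $k$ attackers have total degree

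$$\frac{(6p-1)k_1+k_2+k}{6p}=\frac{jk}p,$$

so the load is $L$. The instance has polynomial size in unary. ∎

### 3.3 The Partial Problem for the H-Categoriser and Card-based Semantics

**Proposition 3.** *$\mathcal{DEC}^{HC}_p$ and $\mathcal{DEC}^{CB}_p$ are $\exists\mathbb R$-complete, even for unary input.*

We will store each real variable $z_i$ in an argument of degree $p_i+z_i$. Here $p_i$ is a fixed label and $z_i$ is far smaller. The labels let us read from a sum which arguments contributed to it.

We need two lemmas. The first moves ETR-INV into a small range. Obtaining squares from inversions is an idea of [8], and small-range versions of such problems appear in [9, 10]. We prove the form we need.

**Lemma 1.** *From an ETR-INV instance $\Phi$ with at least one variable, one can compute in polynomial time a system $\Psi$ with a distinguished variable $E$. It consists of at least one inversion $(1+X)(1+Y)=1$ and of homogeneous linear equations, each with at most three terms and integer coefficients of absolute value at most 5. Moreover:*

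1. *If $\Psi$ has a real solution with $E>0$, then $\Phi$ is solvable.*
2. *If $\Phi$ is solvable and $0<\varepsilon\le1/8$, then $\Psi$ has a solution with $E=\varepsilon$ and all variables in $[-8\varepsilon,8\varepsilon]$.*

*Proof.* For each variable $x$ of $\Phi$, introduce $\xi_x$ and $\tau_x$, with the equation

$$(4\xi_x-5E)^2+\tau_x^2=(3E)^2 .$$

Replace $x=1$, $x+y=z$ and $xy=1$ by, respectively,

$$\xi_x=E,\qquad \xi_x+\xi_y=\xi_z,\qquad(\xi_x+\xi_y)^2-(\xi_x-\xi_y)^2=(2E)^2 .$$

For $E>0$, these equations express that the numbers $\xi_x/E$ lie in $[1/2,2]$ and solve $\Phi$. Introducing variables for the brackets and the squares leaves linear equations and equations $s=t^2$. Replace each of the latter by

$$(1+t)(1+Y_1)=1,\quad(1-t)(1+Y_2)=1,\quad(1-s)(1+Y_3)=1,\quad Y_1+Y_2=2Y_3,$$

using new variables for $-t$ and $-s$. Given the first three equations, the fourth says $2/(1-t^2)=2/(1-s)$, that is, $s=t^2$. This proves (1).

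For (2), set $E=\varepsilon$ and $\xi_x=\varepsilon x$. Each quantity $t$ being squared then has $|t|\le4\varepsilon\le1/2$. So the $Y_i$ exist and satisfy $|Y_i|\le2|t|$. ∎

The second lemma provides the labels, by the standard power-sum construction of sets with distinct sums. For an even integer $N\ge100$, put

$$B=N^4,\qquad G=B^{-6},\qquad R=B^{-13},\qquad U=B^{-20},\qquad H=B^{-21},\qquad\eta=B^{-25},$$

$$p_i=\eta\,(B^4+i^3B^2+i^2B+i)\qquad(1\le i\le N).$$

Thus $H\le p_i\le(1+1/B)H$. For a multiset $I$ of indices, write $p(I)=\sum_{i\in I}p_i$.

**Lemma 2.** *If $I,J$ are multisets of indices with $|J|\le3$ and $|p(I)-p(J)|<\eta$, then $I=J$.*

*Proof.* Both sums are multiples of $\eta$, so they are equal. Since $p(J)<4H$, we get $|I|\le3$. Since $3N^3<B$, there are no carries in base $B$. Hence $I$ and $J$ have the same size and the same first three power sums. Newton's identities give $I=J$. ∎

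*Proof of Proposition 3.* For membership, use real variables for the weights and degrees. Use $0/1$-valued variables for the attacks and for the positivity of each weight. After separating the case $k(a)=0$ and clearing denominators, (1) and the given values form an existential sentence of polynomial length.

For hardness, take an ETR-INV instance $\Phi$ and the system $\Psi$ of Lemma 1. Put $\kappa=1$ for HC and $\kappa=2$ for CB. An argument of weight $w$ with a single attacker, of degree $y>0$, then has degree $w/(\kappa+y)$.

**Step 1: adapting the equations to the semantics.** Let $M$ be the number of variables and equations of $\Psi$, increased if necessary to exceed a sufficiently large absolute constant. Put $N=2M^2$ and $c_i=\kappa+p_i$.

Let $\Psi$ have $m$ inversions. For the $j$th, say $(1+X)(1+Y)=1$, put $a=2j-1$ and $b=2j$. Introduce new variables $z_a,z_b$ and the *curve equation*

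$$
\frac G{c_a+z_a}+z_b=\frac G{c_a}\quad\text{(HC)},\qquad
\frac1{c_a+z_a}+\frac1{c_b+z_b}=\frac1{c_a}+\frac1{c_b}\quad\text{(CB)}.\tag{2}
$$

For $|z_a|,|z_b|<1$, this is equivalent to $\alpha z_a+\beta z_b+\gamma z_az_b=0$, where

$$(\alpha,\beta,\gamma)=(-G,\;c_a^2,\;c_a)\quad\text{(HC)},\qquad(\alpha,\beta,\gamma)=(c_b^2,\;c_a^2,\;c_a+c_b)\quad\text{(CB)}.$$

Replace the inversion by (2) and the linear equations $\gamma z_a=\beta X$ and $\gamma z_b=\alpha Y$. Substituting these into (2) gives $X+Y+XY=0$, which is the original inversion.

After clearing denominators, all linear equations have integer coefficients with $O(\log N)$ bits. We break them into *elementary equations* $\sum_{i\in J}z_i=0$, where $J$ is a set of one, two or three indices. A two-term equation produces the negative of a variable, and two such equations produce a fresh copy. A three-term equation followed by negation produces a sum. Integer multiples are then obtained by doubling and adding. Each linear equation costs $O(\log N)$ new variables and equations, and each new variable is a linear form in its variables with coefficients $N^{O(1)}$.

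We now have $O(M\log N)$ variables and equations. By the choice of $M$, there are fewer than $N/2$ of each. Add unused variables until there are exactly $N/2$, and number them so that $z_1,\dots,z_{2m}$ are as above and $z_{N/2}$ is unused. For every $i\le N/2$, add a variable $z_{i+N/2}$ and the elementary *pairing equation* $z_i+z_{i+N/2}=0$.

Finally, let $z_e$ be the variable $E$, and add the equation $z_e=\varepsilon$, where $\varepsilon=N^{-C}B^{-36}$ for a sufficiently large absolute integer $C$. Call the resulting system $\Gamma$. By Lemma 1:

- **(A)** If $\Gamma$ has a solution with all $|z_i|<1$, then $\Phi$ is solvable.
- **(B)** If $\Phi$ is solvable, then $\Gamma$ has a solution with all $|z_i|\le B^{-36}$.

**Step 2: the instance.** Put $f^*=1-\frac1{4(N+1)}$ and $r^*=R/(\kappa+f^*)$. The following arguments have no prescribed degree.

| Arguments | Weight |
|---|---|
| *Free arguments* $f_0,\dots,f_N$ | missing |
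| *Relays* $r_1,\dots,r_N$ | $R$ |
| *Registers* $h_1,\dots,h_N$ | $u_i=p_i(\kappa+r^*)$ |
| *Gates* $g_i$, for odd $i\le2m$ (HC) or all $i\le2m$ (CB) | $G$ |

The remaining arguments are *testers*, which impose subset-sum conditions as in [5]. A $(k,T)$-tester, where $0<T\le k$, has prescribed degree $N^{-2}$. Its weight is $N^{-2}(1+T)$ for HC and $N^{-2}(1+k+T/k)$ for CB. It satisfies (1) exactly when its attackers have total degree $T$ and, under CB only, exactly $k$ of them have positive weight. We call $T$ its *demand*. The testers are as follows.

- **(T1)** One $(N+1,\,N+3/4)$-tester.
- **(T2)** A $(|J|,\,p(J))$-tester for each elementary equation with index set $J$, and one $(1,\,p_e+\varepsilon)$-tester.
- **(T3)** For each curve equation, a $(2,\,G/c_a+p_b)$-tester under HC, or a $(2,\,G/c_a+G/c_b)$-tester under CB.
- **(T4)** Under HC only, one $(N,\,\sum_ip_i)$-tester.
- **(T5)** Under HC only, one $(2m+1,\,T_5)$-tester. Here $T_5$ is obtained by rounding $p_{N/2}+\sum_{j\le m}(G/c_{2j-1}+p_{2j})$ up to a multiple of $B^{-36}$.

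All given weights lie in $(0,1]$, and all numerators and denominators are $N^{O(1)}$. There are $n\le5N$ arguments, so $n+2\le B/1000$. Also $\sum p_i\le\sum u_i\le U$.

**Step 3: if $\Phi$ is solvable, so is the instance.** Take a solution of $\Gamma$ as in (B). Under HC, reset $z_{N/2}$ to the amount added by the rounding in (T5), and $z_N$ to its negative. These two variables occur only in their pairing equation, so we still have a solution as in (B).

Add the attacks $f_i\to r_i\to h_i$ for $1\le i\le N$, and $h_i\to g_i$ for every gate. If $f_i$ has weight $f$, then $h_i$ has degree

$$\varphi_i(f)=\frac{u_i}{\kappa+R/(\kappa+f)} .$$

We have $\varphi_i(f^*)=p_i$, and on $[0,1]$,

$$\varphi_i'(f)=\frac{u_iR}{(\kappa(\kappa+f)+R)^2}\ge\frac{B^{-34}}{49}.$$

So some weight $w(f_i)$ within $1/B$ of $f^*$ gives $\sigma(h_i)=p_i+z_i$. Choose $w(f_0)$ so that the free weights sum to $(N+1)f^*=N+3/4$. It is within $N/B$ of $f^*$, so all free weights lie in $(0,1)$.

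Now attack the testers.

- (T1) is attacked by all free arguments.
- Each (T2) tester is attacked by the registers of its equation.
- Each (T3) tester is attacked by $g_a,h_b$ under HC, and by $g_a,g_b$ under CB.
- (T4) is attacked by all registers.
- (T5) is attacked by all gates, by $h_2,h_4,\dots,h_{2m}$, and by $h_{N/2}$.

The demand of (T1) is met by construction, and those of (T2) and (T3) by the equations of $\Gamma$. Summing the pairing equations gives (T4). Summing the curve equations and using the choice of $z_{N/2}$ gives (T5).

**Step 4: if the instance is solvable, so is $\Phi$.** Fix any solution, with no assumption on its attacks, and define $z_i=\sigma(h_i)-p_i$. Clearly $|z_i|<1$. By (A), it suffices to show that these numbers solve $\Gamma$.

*(a) The kinds of argument have separated degrees.* The non-free arguments have total degree at most $5N\cdot N^{-2}\le1/4$. By (T1), the $N+1$ free arguments have total degree at least $N+1/2$. Each of them therefore has degree at least $1/2$, and in particular all weights are positive. Call the free arguments and the testers *large*. Using $\sigma\ge w/(n+2)$, we obtain the following bounds.

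| Kind | Degree |
|---|---|
| Large | at least $N^{-2}$ |
| Gate | between $1000B^{-7}$ and $G=B^{-6}$ |
| Relay | between $1000B^{-14}$ and $R=B^{-13}$ |
| Register | at most $U=B^{-20}$, even in total |

The demands in (T2) and (T4) are at most $U$, so those testers are attacked only by registers.

*(b) We have $|z_i|\le RU=B^{-33}$ for all $i$.* Under HC, $\sigma(h_i)\le u_i$ gives $z_i\le Rp_i$, and (T4) gives $\sum z_i\ge0$. Hence $|z_i|\le R\sum_jp_j\le RU$.

Under CB, consider the tester of a pairing equation $z_i+z_{i'}=0$. It is attacked by exactly two registers $h_s,h_t$, whose total degree lies in $[2H,\,2(1+1/B)H]$. Every register has weight in $[2H,\,2(1+2/B)H]$, and hence degree at least $2000H/B$. If either of $h_s,h_t$ were unattacked, their total would be too large. So both are attacked, and both have degree at most $(1+2/B)H$. It follows that both have degree at least $(1-2/B)H$, and so have load at most

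$$\frac{2(1+2/B)}{1-2/B}-1=1+\frac8{B-2}<1+N^{-2}.$$

Each therefore has exactly one attacker. That attacker is not large, so its degree is at most $G$. Consequently $-Gp_s\le z_s\le Rp_s$, and likewise for $t$. Thus $|p_s+p_t-p_i-p_{i'}|\le GU<\eta$, and Lemma 2 gives $\{s,t\}=\{i,i'\}$. Now $z_i+z_{i'}=0$ and $z_i,z_{i'}\le RU$. Every index occurs in a pairing equation, so (b) follows.

Since $NRU<\eta/2$, (b) and Lemma 2 give a decoding rule. For multisets $I,J$ with $|I|\le N$ and $|J|\le3$,

$$\Bigl|\sum_{i\in I}\sigma(h_i)-p(J)\Bigr|\le\frac\eta2\quad\Longrightarrow\quad I=J.\tag{3}$$

*(c) The linear equations hold.* By (3) and $\varepsilon\le\eta/2$, each (T2) tester is attacked by exactly the registers of its equation. Subtracting the labels from its demand gives that equation. This includes $z_e=\varepsilon$.

*(d) The curve equations hold under HC.* Each demand in (T3) lies in $[G,\,G+U]$, because $G-Gp_a\le G/c_a\le G$ and $Gp_a\le p_b$. Hence $mG\le T_5<N^{-2}$, and (T5) has no large attacker.

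The relays and registers have total degree at most $2NR$. So the $m$ gates have total degree at least $mG-2NR$, and each has degree at least $G-2NR\ge2G/3$. The load on a gate is then at most $3NR/G<2G/3$. Thus no gate is attacked by a gate or by a large argument. The load on a gate is therefore at most $2NR$, which improves our bound to

$$\sigma(g)\ge G-2NRG\qquad\text{for every gate }g.$$

Consider a (T3) tester, with demand $T=G/c_a+p_b$. It has no large attacker. Exactly one gate $g$ attacks it, since with no gate the total is at most $2NR$, and with two it is at least $4G/3$. Its other attackers have total degree at most $U+2NRG\le B^{-18}$. They are therefore registers, with index set $I$, say.

It follows that $\sigma(g)\ge G-U$, so the load on $g$ is at most $2U/G=2B^{-14}$. Hence $g$ is also attacked only by registers, with index set $I'$, say.

Both $\sigma(g)$ and $G/c_a$ now lie in $[G-GU,\,G]$. Therefore

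$$\Bigl|\sum_{i\in I}\sigma(h_i)-p_b\Bigr|=\Bigl|\sigma(g)-\frac G{c_a}\Bigr|\le GU\le\frac\eta2,$$

and (3) gives $I=\{b\}$. So $|\sigma(g)-G/c_a|=|z_b|\le RU$, and

$$\Bigl|\sum_{i\in I'}\sigma(h_i)-p_a\Bigr|=\Bigl|\frac G{\sigma(g)}-c_a\Bigr|\le\frac{c_aRU}{\sigma(g)}\le3B^{-27}\le\frac\eta2 .$$

By (3), $I'=\{a\}$. The demand of the tester now reads $G/(c_a+z_a)+p_b+z_b=G/c_a+p_b$, which is (2).

*(e) The curve equations hold under CB.* A (T3) tester has exactly two attackers. Its demand $T=G/c_a+G/c_b$ satisfies $G-GU/4\le T<G$. Neither attacker can be large or an unattacked gate, so both have degree at most $G/2$. Both therefore have degree at least $G/2-GU/4$, and so are attacked gates with load at most $1+2U$.

Each of these gates thus has a single attacker, of degree at most $2U$, which must be a register. Let these registers be $h_s,h_t$, possibly equal. The demand says

$$\frac1{2+\sigma(h_s)}+\frac1{2+\sigma(h_t)}=\frac1{2+p_a}+\frac1{2+p_b}.\tag{4}$$

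Apply the identity $\frac1{2+y}=\frac12-\frac y4+\frac{y^2}{4(2+y)}$ to all four terms. In each, $0\le y\le U$, so

$$|\sigma(h_s)+\sigma(h_t)-p_a-p_b|\le U^2\le\eta/2 .$$

By (3), $\{s,t\}=\{a,b\}$, and (4) is (2).

Hence the $z_i$ solve $\Gamma$, and $\Phi$ is solvable. ∎

In summary, allowing missing values takes MB from polynomial to NP-complete, and takes HC and CB from NP-complete to $\exists\mathbb R$-complete.

## 4 Identifying Solutions

The proofs above also show what is involved in producing a solution.

### 4.1 The Weighted Max-based Semantics

For MB, the superpolynomial cost can be confined to the number of missing degrees.

**Proposition 4.** *Given an instance of $\mathcal{DEC}^{MB}_p$ with $u$ missing degrees, one can find a solution, or report that none exists, in time $u!$ times a polynomial in the input length. The solution found has rational weights and degrees of polynomial length.*

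*Proof.* Explore all runs of the procedure in the proof of Proposition 1. Each guess selects an argument whose degree is still missing, so there are at most $u!$ runs. An accepting run yields a solution as described there. Each weight and degree in it is 0, an input number, or a number computed by the run. ∎

The case $u=0$ recovers the polynomial solvability proved in [5].

### 4.2 The Weighted H-Categoriser and Card-based Semantics

For the other two semantics, a solver cannot confine itself to rational degrees.

**Proposition 5.** *For $x\in\{HC,CB\}$, there is a positive instance of $\mathcal{DEC}^x_p$ in which every solution gives some argument an irrational degree.*

*Proof.* Apply the reduction of Proposition 3 to the system $x_1=1$, $x_2+x_1=x_3$, $x_2x_3=1$. It has one solution in $[1/2,2]$, with $x_2=(\sqrt5-1)/2$. Step 4 recovers this number from any solution of the instance as $(\sigma(h_i)-p_i)/\varepsilon$, where $z_i$ is the variable $\xi_{x_2}$. Since $p_i$ and $\varepsilon$ are rational, $\sigma(h_i)$ is not. ∎

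## 5 Discussion and Future Work

In each of our reductions, positive instances have an acyclic solution, while negative instances have no solution at all. The lower bounds therefore persist if self-attacks, or all cycles, are forbidden. In particular, the $\exists\mathbb R$-hardness does not come from cyclic fixed points such as that of Example 1.

Oren and Yun [5] note that the complete problem for HC can be approached by clearing denominators and using dynamic programming, but that the integers grow quickly. Proposition 2 shows that this obstacle is inherent. Unless $\mathrm P=\mathrm{NP}$, no algorithm is polynomial in the number of arguments and the largest numerator or denominator, even for unweighted frameworks.

The closest earlier work is [5], whose problems we study and whose subset-sum observation underlies our testers. The unary part of Proposition 2 rests on Wojtczak's theorem [7]; what we add there is the encoding with all weights equal to 1. Other inverse problems for gradual semantics keep the graph fixed and choose the weights [3, 4, 11]. Skiba et al. [12] ask which rankings can be realised by unweighted frameworks, whereas Problem 3 prescribes the weights. For extension-based semantics, Mumford et al. [13] study the recovery of defeats from acceptability data, and Zaninotto et al. [14] study the recovery of preferences.

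Two cases remain open. First, Proposition 3 uses arguments with neither a weight nor a degree. If all weights are given, the partial problem for HC and CB is NP-hard and in $\exists\mathbb R$, but we do not determine its exact complexity. Second, we do not classify the ranking problem for HC and CB.

## 6 Conclusions

When weights and degrees may be missing, and missing weights may be any reals in $[0,1]$, attack inference is $\exists\mathbb R$-complete for the weighted h-categoriser and card-based semantics. For the weighted max-based semantics it is NP-complete, as is inference from all weights and a ranking. With complete information, the h-categoriser and card-based problems remain NP-complete when every weight is 1. None of these lower bounds depends on large input numbers.
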